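# Rate Tiers in Globally Optimal ISAC Beamforming with Almost Orthogonal Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the transmit beamforming problem that balances the sum rate of $K$ users against the Cramér-Rao bound (CRB) of an extended target with $N$ antennas. If the user channels are orthogonal, the problem reduces to a convex one and identical users receive identical rates. We ask what happens if the channels are only almost orthogonal, and we give three results. Firstly, for almost orthogonal channels of comparable strength, with the noise on the scale of the interference and a sufficiently large sensing weight, we reduce the problem to an explicit one in $K$ scalars, up to a vanishing error per user. Secondly, for i.i.d. Rayleigh channels in this regime with $K\to\infty$ and $K/N\to0$, we determine the limiting trade-off and attain it with a closed-form beamformer. The user rates at every global solution concentrate on finitely many values, called tiers, and there can be more than one tier although the users are statistically identical. Thirdly, we show that the number of tiers in this limit is $\frac{3}{16\pi^2}\log^2(1/\omega)+O(\log(1/\omega))$ as $\omega\to0$, where $\omega$ is an explicit function of the normalized noise and sensing weight.

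## I. Introduction

In integrated sensing and communication (ISAC), one transmit signal carries data and probes a target. The two tasks ask for different things. Estimating an extended target calls for an isotropic transmit covariance, while suppressing multi-user interference calls for a covariance adapted to the user channels.

Wu, Wang, Liu, and Liu [1] modeled this conflict by a weighted combination of the sum rate and the CRB. They showed that orthogonal channels admit an interference-free optimum, which a convex program finds. They also remarked that independent isotropic channels are almost orthogonal in high dimension. This raises a question: *does the global solution for such channels resemble the solution for orthogonal ones?* In particular, does it treat statistically identical users alike?

With $K$ users and $N$ antennas, the channel correlations produce interference of about $K/N$ times the signal power. The question therefore becomes interesting when the signal-to-noise ratio (SNR) is of order $N/K$ and sensing is too important for this interference to be removed at negligible cost. We answer it in that regime, and the answer is in general no.

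### A. Related Works

**Global and local algorithms.** CRB minimization under signal-to-interference-plus-noise ratio (SINR) constraints has a tight convex relaxation [2]. For the sum rate, the branch and bound algorithm of [1] finds a global solution, with an iteration bound exponential in $K$. The work [3] gives fast local algorithms for a point-target variant. These methods solve a given instance, but they do not describe the optimal rates.

**Structure of the solution.** The closest structural results are [4] and [5]. For the SINR-constrained problem, [4] shows that the sensing signal can be taken isotropic on the null space of the channels. For a prescribed covariance, [5] observes that interference persists at high SNR and solves SINR balancing with a polar factor. Our beamformer has both of these features. Large-system analyses such as [6] evaluate a prescribed family of precoders. Here the lower bound must cover all beamformers.

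**Techniques borrowed.** The inequality $\log x\le\log y+x/y-1$ is used as in the WMMSE method [7]. Deducing finite support from analyticity follows Smith [8]. Our optimality conditions resemble the mirrored interpolation conditions of $H^2$ rational approximation [9]. Squared-logarithmic counts and tapered pole distributions are familiar in rational approximation [10], [11], and they guided our count of the tiers, although no theorem from that literature is used.

### B. Our Contributions

- For deterministic almost orthogonal channels satisfying Assumption 1, we give a closed-form family of beamformers and a lower bound that matches it up to a vanishing error per user (Theorem 1).
- For Rayleigh channels in the regime of Assumption 2, we find the limits of the optimal sum rate, CRB, and distribution of user rates. They are given by a strictly convex problem whose solution has finitely many atoms (Theorem 2).
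- We count these atoms asymptotically, with the exact leading constant (Theorem 3).
- In the same limit, we show that under a CRB constraint the best mean rate exceeds the best common rate by an amount that is unbounded as the normalized noise vanishes (Proposition 2).

### C. Organization and Notations

Section II states the problem. Section III treats almost orthogonal channels, Section IV treats Rayleigh channels, and Section V studies the tiers. Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms. The symbol $\circ$ is the entrywise product, and $\delta_x$ is the unit mass at $x$. For $y\in\mathbb R^K$ we write $\mu_y=\frac1K\sum_k\delta_{y_k}$. Logarithms are natural.

## II. System Model and Problem Formulation

### A. System Model

A base station with $N\ge K$ transmit antennas serves single-antenna users with nonzero channels $h_k\in\mathbb C^N$. It uses communication beamformers $w_k\in\mathbb C^N$ and a sensing beamformer $W_A\in\mathbb C^{N\times N}$. The transmit covariance is $R=\sum_kw_kw_k^H+W_AW_A^H$, and the rate of user $k$ is

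$$r_k=\log\left(1+\frac{|h_k^Hw_k|^2}{\sum_{j\ne k}|h_k^Hw_j|^2+\|h_k^HW_A\|^2+\sigma^2}\right).$$

The CRB of the target response matrix is proportional to $\operatorname{Tr}(R^{-1})$ [2]. For a sensing weight $\rho>0$, the problem of [1] is

$$\min\ -\sum_kr_k+\rho\operatorname{Tr}(R^{-1})\quad\text{s.t.}\quad \operatorname{Tr}R\le P_T,\quad R\succ0.\tag{1}$$

### B. Normalized Problem

Let $u_k=h_k/\|h_k\|$, $U=[u_1,\dots,u_K]$, and $E=U^HU-I$. The matrix $E$ has zero diagonal, and it vanishes exactly when the channels are orthogonal. Fix a scale $\beta\in(0,1)$, which will be $K/N$ for Rayleigh channels, and put

$$\nu_k=\frac{N\sigma^2}{\beta P_T\|h_k\|^2},\qquad \tau=\frac{P_T}{2\beta\rho N}.$$

Thus $\nu_k$ is a normalized noise level, and a small $\tau$ means a large sensing weight.

For a feasible design, let $V=\sqrt{N/P_T}\,[w_1,\dots,w_K,W_A]$, with columns $v_k$, and let $X=VV^H$. Define

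$$q_k=u_k^HXu_k,\qquad x_k=\nu_k+\frac{q_k-|u_k^Hv_k|^2}{\beta},\qquad \eta=\frac{\operatorname{Tr}(X^{-1})-N}{K\beta}.$$

These are the normalized received power, interference plus noise, and excess CRB. We have $\eta\ge0$ because $\operatorname{Tr}X\le N$. Direct substitution gives

$$r_k=\log(1/\beta)-\log x_k+\log(q_k+\beta\nu_k).\tag{2}$$

The objective of (1) therefore equals $\rho N^2/P_T-K\log(1/\beta)+KF$, where

$$F=\frac1K\sum_k\log\frac{x_k}{q_k+\beta\nu_k}+\frac{\eta}{2\tau}.$$

We write $F^*$ for the minimum of $F$ over feasible designs.

## III. Reduction for Almost Orthogonal Channels

In this section, we reduce problem (1) to a problem in $K$ scalars.

**Assumption 1.** For a constant $A\ge1$, we have $\|E\|\le A\sqrt\beta$, $0<\tau\le A$, and $1/A\le\nu_k\le A$ for all $k$. Moreover, $\beta$ is smaller than a sufficiently small constant depending only on $A$.

The implied constants in this section and in Appendices A and B depend only on $A$. For $y\in(0,\infty)^K$, define

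$$C_{jk}(y)=\frac1{\tau+y_j+y_k},\qquad J_E(y)=\frac1K\sum_k\Big(\log y_k+\frac{\nu_k}{y_k}-1\Big)+\frac1{2K\beta}\sum_{j,k}C_{jk}(y)|E_{jk}|^2 .$$

### A. A Closed-Form Beamformer

To first order, a correlation $E_{jk}$ must appear as interference at user $j$, as interference at user $k$, or as distortion of the covariance. The following design divides it among these three in the proportions $y_j:y_k:\tau$. With $C=C(y)$, set

$$G=U\big[I-(C\circ E)(\tau I+\operatorname{diag}y)\big],\qquad W=G(G^HG)^{-1/2}(I-\tau\,C\circ E)^{1/2}.$$

Let $\Pi$ be the projector onto the orthogonal complement of the channels, and take

$$[w_1,\dots,w_K]=\sqrt{P_T/N}\,W,\qquad W_A=\sqrt{P_T/N}\,\Pi.\tag{3}$$

Computing $W$ takes $O(NK^2)$ operations.

**Lemma 1.** *Under Assumption 1, for every $y\in[1/A,2A^2]^K$ the design (3) is feasible and satisfies $q_j=1+O(\sqrt\beta)$ and*

$$x_j=\nu_j+\frac{y_j^2}{\beta}\sum_kC_{jk}^2|E_{jk}|^2+O(\sqrt\beta),\qquad \eta=\big(1+O(\sqrt\beta)\big)\frac{\tau^2}{K\beta}\sum_{j,k}C_{jk}^2|E_{jk}|^2.\tag{4}$$

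*Moreover, $F\le J_E(y)+O(\sqrt\beta)$.*

*Proof:* See Appendix A. ∎

### B. A Matching Lower Bound

The next lemma covers all designs, including those that switch users off or expose them to the sensing signal.

**Lemma 2.** *Under Assumption 1, every feasible design satisfies $\eta=O(1+\max\{F,0\})$ and, with $\varepsilon=\sqrt\beta(1+\eta)$,*

$$J_E(x)\le\frac1K\sum_k\log x_k+\frac\eta{2\tau}+O(\varepsilon)\le F+O(\varepsilon).\tag{5}$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *Under Assumption 1, $F^*=\min_yJ_E(y)+O(\sqrt\beta)$. The design (3) at any minimizer of $J_E$ has $F\le F^*+O(\sqrt\beta)$.*

*Proof:* The function $J_E$ has compact sublevel sets, so it has a minimizer $y$. Stationarity gives $y_j=\nu_j+\beta^{-1}y_j^2\sum_kC_{jk}^2|E_{jk}|^2$, which lies in $[1/A,2A^2]$. By Lemma 1, the design (3) has $F\le\min J_E+O(\sqrt\beta)=O(1)$. By Lemma 2, an optimal design then has $\eta=O(1)$, and so $\min J_E\le F^*+O(\sqrt\beta)$. ∎

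## IV. Optimal Trade-off under Rayleigh Fading

In this section, we take $\beta=K/N$. The CRB of a design is then $1+\beta^2\eta$ times the smallest possible CRB.

**Assumption 2.** The channels are i.i.d. $\mathcal{CN}(0,I_N)$, and

$$K\to\infty,\qquad \frac KN\to0,\qquad \frac{N\sigma^2}{KP_T}\to\nu\in(0,\infty),\qquad \tau_K:=\frac{P_T}{2\rho K}\to\tau\in[0,\infty).$$

From now on, $\tau_K$ is the parameter called $\tau$ in Section III, and $\tau$ is its limit. The load $K/N$ may tend to zero arbitrarily slowly.

### A. A Convex Problem over Distributions

For probability measures $\mu$ on $(0,\infty)$, define

$$J(\mu)=\int\Big(\log x+\frac\nu x-1\Big)d\mu(x)+\frac12\iint\frac{d\mu(x)\,d\mu(y)}{\tau+x+y},$$

$$\Phi_\mu(x)=\log x+\frac\nu x+\int\frac{d\mu(y)}{\tau+x+y}.$$

Although $J_E$ is nonconvex in $y$, the functional $J$ is strictly convex in $\mu$.

**Proposition 1.** *Let $\nu>0$ and $\tau\ge0$. Then $J$ has a unique minimizer $\mu^*$. It is the only probability measure $\mu$ concentrated on the global minimizers of $\Phi_\mu$. It has the form $\mu^*=\sum_{i=1}^nm_i\delta_{\xi_i}$ with $n$ finite, $m_i>0$, and*

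$$\xi_i=\nu+\sum_j\frac{m_j\,\xi_i^2}{(\tau+\xi_i+\xi_j)^2}\in(\nu,\nu+1).\tag{6}$$

*If $\tau+\nu\ge8/27$, then $n=1$.*

*Proof:* See Appendix C. ∎

### B. Limit of the Global Solutions

**Theorem 2.** *Under Assumption 2, the following limits hold in probability.*

1. *$F^*\to J(\mu^*)$.*
2. *Assign $y_k=\xi_i$ to a fraction $m_i+o(1)$ of the users for each $i$, in any manner. Then the design (3) has $F\to J(\mu^*)$.*
3. *For all feasible designs with $F-F^*\to0$, and in particular for all global solutions of (1),*

$$\frac1K\sum_k\delta_{\,r_k-\log(N/K)}\ \to\ \sum_im_i\,\delta_{-\log\xi_i}\quad\text{weakly},$$

$$\frac1K\sum_kr_k-\log\frac NK\to-\sum_im_i\log\xi_i,\qquad \eta\to\sum_{i,j}\frac{\tau^2m_im_j}{(\tau+\xi_i+\xi_j)^2}.$$

*Proof:* See Appendix D. ∎

We call the $n$ limiting rate values *tiers*. By part 2, the tiers can be assigned before the channels are observed, so they do not come from favoring users with better channels.

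With orthogonal channels of the same strength, Theorem 1 would give $F^*\to\log\nu$. Since $J(\mu^*)>\log\nu$, the orthogonal solution gives the wrong value throughout this regime.

## V. Number and Value of the Tiers

### A. Number of Tiers

When $n=1$, eliminating $\tau$ from Theorem 2 gives the trade-off in closed form:

$$\frac1K\sum_kr_k=\log\frac NK-\log\Big(\nu+\frac{(1-\sqrt\eta)^2}4\Big)+o(1).\tag{7}$$

One tier is not always optimal. Take $\tau=0$ and $\nu=0.02$, so that the SNR $P_T/\sigma^2$ is about 17 dB above $N/K$. By (6), a single atom would lie at $0.27$. For $\mu=\delta_{0.27}$, however, $\Phi_\mu(0.03)<0.50$ and $\Phi_\mu(0.27)>0.61$. Hence $n\ge2$. The next theorem shows that the splitting continues without bound.

**Theorem 3.** *For $\nu>0$ and $\tau\ge0$, let $\omega=\nu+\tau\log(e+\tau/\nu)$. There are absolute constants $\omega_0,c>0$ such that, whenever $\omega\le\omega_0$, the number $n$ of atoms of $\mu^*$ satisfies*

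$$\Big|\,n-\frac3{16\pi^2}\log^2\frac1\omega\,\Big|\le c\log\frac1\omega .$$

*Proof:* See Appendix E. ∎

### B. Value of Unequal Rates

We now compare the sum rate with a common SINR target at the same CRB budget.

**Proposition 2.** *Let Assumption 2 hold, without the condition on $\rho$, and fix $\eta_0\in(0,1)$. Among the designs with $\operatorname{Tr}R\le P_T$ and $\eta\le\eta_0$, with probability tending to one,*

$$\max\ \min_kr_k\le\log\frac NK-\log\Big(\nu+\frac{(1-\sqrt{\eta_0})^2}4\Big)+o(1),$$

$$\max\ \frac1K\sum_kr_k\ge\log\frac NK+\sqrt{\eta_0}\,\log\frac1\nu-\log(1+\nu)-o(1).$$

*Proof:* See Appendix F. ∎

Relative to $\log(N/K)$, the common rate stays bounded as $\nu\to0$, while the mean rate diverges.

## VI. Conclusion

We have solved the sum rate and CRB trade-off of [1] for i.i.d. Rayleigh channels in the regime of Assumption 2. The problem becomes convex in the distribution of the user rates. Its solution divides identical users into finitely many tiers, whose number grows as $\frac3{16\pi^2}\log^2(1/\omega)$.

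The results are asymptotic, and they make no claim about small systems such as those simulated in [1]. The exact trade-off at a fixed load $K/N$ is not determined here.

## Appendix A: Proof of Lemma 1

We use Schur's bound [12, Sec. 5.5]: if $C\succeq0$, then $\|C\circ E\|\le\|E\|\max_kC_{kk}$. The matrix $C(y)$ is positive semidefinite because

$$\frac1{\tau+x+y}=\int_0^\infty e^{-\tau s}e^{-sx}e^{-sy}\,ds.\tag{8}$$

Hence $Y=-(C\circ E)(\tau I+\operatorname{diag}y)$ and $\Delta=\tau\,C\circ E$ have norm $O(\sqrt\beta)$, and (3) is well defined.

We have $W^HW=I-\Delta$, and $W$ has the same range as $U$. So the eigenvalues of $X=WW^H+\Pi$ are those of $I-\Delta$ together with $N-K$ ones. Since $\operatorname{Tr}\Delta=0$, we get

$$\operatorname{Tr}X=N,\qquad \operatorname{Tr}(X^{-1})-N=\operatorname{Tr}\big(\Delta^2(I-\Delta)^{-1}\big).$$

This proves feasibility and the estimates for $q_j$ and $\eta$.

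Comparing entries shows that $E+Y+Y^H=-\Delta$. Therefore $G^HG=I-\Delta+O(\beta)$ and $W=G+O(\beta)$ in spectral norm. It follows that

$$U^HW=I+(E+Y)+O(\beta),\qquad (E+Y)_{jk}=y_jC_{jk}E_{jk}.$$

Each row of $E+Y$ has norm $O(\sqrt\beta)$, and $U^H\Pi=0$. This gives the estimate for $x_j$.

Finally, insert (4) into $F$, use $\log x_j\le\log y_j+x_j/y_j-1$, and apply the symmetrization identity

$$\sum_{j,k}\Big(y_j+\frac\tau2\Big)C_{jk}^2|E_{jk}|^2=\frac12\sum_{j,k}C_{jk}|E_{jk}|^2.\tag{9}$$

The result is $F\le J_E(y)+O(\sqrt\beta)$. ∎

## Appendix B: Proof of Lemma 2

Let $T=X^{1/2}-X^{-1/2}$ and $M=X-I-T$. Since $\operatorname{Tr}X\le N$, we have $\|T\|_F^2\le K\beta\eta$. For $\lambda>0$ and $t=\lambda^{1/2}-\lambda^{-1/2}$, we have $|\lambda-1-t|=|t|\,|\sqrt\lambda-1|\le t^2$. Thus $\|M\|_*\le K\beta\eta$. As $\|U\|^2=1+O(\sqrt\beta)$,

$$\frac1K\sum_k|q_k-1|\le\|U\|^2\big(\sqrt{\beta\eta}+\beta\eta\big)=O(\varepsilon).\tag{10}$$

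Since $\log(q_k+\beta\nu_k)\le|q_k-1|+\beta A$, the second inequality in (5) follows. In particular, $F\ge-\log A+\eta/(2A)-O(\varepsilon)$. For small $\beta$, this gives the bound on $\eta$.

For the first inequality, let $Z$ be the matrix $U^HV$ with its diagonal entries $a_k=u_k^Hv_k$ set to zero. Row $k$ of $Z$ has squared norm $\beta(x_k-\nu_k)$, and $|a_k|^2\le q_k$. For $j\ne k$,

$$(U^HXU)_{jk}=Z_{jk}\bar a_k+a_j\bar Z_{kj}+(ZZ^H)_{jk}.$$

Let $\Lambda$ be Hermitian with zero diagonal. Then $\operatorname{Tr}(\Lambda E)=\operatorname{Tr}\big(\Lambda U^H(X-T-M)U\big)$, so

$$\operatorname{Tr}(\Lambda E)\le2\sum_{j,k\le K}|\Lambda_{jk}||Z_{jk}|\sqrt{q_k}+|\operatorname{Tr}(\Lambda ZZ^H)|+\|U\|^2\Big(\|\Lambda\|_F\sqrt{K\beta\eta}+\|\Lambda\|K\beta\eta\Big).\tag{11}$$

Choose $\Lambda=C(x)\circ E/\beta$. Schur's bound gives $\|\Lambda\|=O(\beta^{-1/2})$, and hence $\beta\|\Lambda\|_F^2=O(K)$. We bound the three terms of (11) in turn.

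*First term.* We use

$$2|\Lambda_{jk}||Z_{jk}|\sqrt{q_k}\le\frac{|Z_{jk}|^2}{\beta x_j}+\beta x_jq_k|\Lambda_{jk}|^2 .$$

Since $x_jC_{jk}^2\le1/(4x_k)$, we have $\beta\sum_jx_j|\Lambda_{jk}|^2\le A^3/4$ for each $k$. By (10), the first term is therefore at most

$$\sum_j\Big(1-\frac{\nu_j}{x_j}\Big)+\beta\sum_{j,k}x_j|\Lambda_{jk}|^2+O(K\varepsilon).$$

*Second term.* Let $D=\operatorname{diag}x$. The matrix $D^{1/2}C(x)D^{1/2}$ is positive semidefinite with diagonal at most $1/2$. So $\|D^{1/2}\Lambda D^{1/2}\|\le\|E\|/(2\beta)$, however large the $x_k$ are. Also $\operatorname{Tr}(D^{-1/2}ZZ^HD^{-1/2})\le K\beta$. The second term is thus $O(K\sqrt\beta)$.

*Third term.* By the arithmetic-geometric mean inequality, it is at most

$$\frac{K\eta}{2\tau}+\frac{\beta\tau}2\|\Lambda\|_F^2+O(K\varepsilon).$$

By (9) with $y=x$, the two expressions quadratic in $\Lambda$ add up to $\frac12\operatorname{Tr}(\Lambda E)$. Hence

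$$\frac1{2\beta}\sum_{j,k}C_{jk}(x)|E_{jk}|^2\le\sum_j\Big(1-\frac{\nu_j}{x_j}\Big)+\frac{K\eta}{2\tau}+O(K\varepsilon),$$

which is the first inequality in (5). ∎

## Appendix C: Proof of Proposition 1

The function $\log x+\nu/x$ is bounded below and has compact sublevel sets in $(0,\infty)$. The kernel is continuous and positive. So $J$ is weakly lower semicontinuous with tight sublevel sets, and a minimizer exists.

By (8), the double integral in $J$ equals $\int_0^\infty e^{-\tau s}\big(\int e^{-sx}d\mu\big)^2ds$. Laplace transforms determine measures, so $J$ is strictly convex where it is finite. The minimizer is therefore unique.

The derivative of $J$ at $\mu$ in the direction $\delta_x-\mu$ is $\Phi_\mu(x)-\int\Phi_\mu\,d\mu$. Hence $\mu^*$ is concentrated on the global minimizers of $\Phi_{\mu^*}$. By convexity, this condition is also sufficient.

The equation $\Phi_{\mu^*}'(x)=0$ reads

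$$x=\nu+\int\frac{x^2\,d\mu^*(y)}{(\tau+x+y)^2},$$

so its solutions lie in $(\nu,\nu+1)$. They are finite in number, because $\Phi_{\mu^*}$ is real analytic and nonconstant on $(0,\infty)$.

Finally, $\frac d{dx}\frac{x^2}{(x+s)^2}\le\frac8{27s}$, and here $s=\tau+y>\tau+\nu$. If $\tau+\nu\ge8/27$, the right side of the equation has slope below one, so there is only one solution. ∎

## Appendix D: Proof of Theorem 2

*Channel estimates.* A real $N\times m$ standard Gaussian matrix $\Gamma$ with $m\le N$ satisfies $\|\Gamma^\top\Gamma/N-I\|=O(\sqrt{m/N})$ with probability at least $1-2e^{-m}$ [13, Theorem 4.6.1]. Apply this with $m=2K$ to the real and imaginary parts of the channels. With probability tending to one, we get $\|h_k\|^2/N=1+O(\sqrt\beta)$ for all $k$ and $\|E\|=O(\sqrt\beta)$. Then $\nu_k\to\nu$ uniformly, and Assumption 1 holds for a fixed large $A$.

Let $\Theta_{jk}=N|E_{jk}|^2-1$ for $j\ne k$, and let $\Theta_{kk}=0$. The variable $|E_{12}|^2$ has the Beta$(1,N-1)$ law, so $\mathbb E\,\Theta_{12}^2\le1$ and $\mathbb E\,\Theta_{12}^4=O(1)$. The spherical moment identity

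$$\mathbb E\big[\,|u_1^Hu_2|^2|u_2^Hu_3|^2\mid u_1,u_3\big]=\frac{1+|u_1^Hu_3|^2}{N(N+1)}$$

gives $\mathbb E[\Theta_{12}\Theta_{23}\mid u_1,u_3]=\Theta_{13}/(N+1)$. So each term of $\mathbb E\operatorname{Tr}\Theta^4$ with four distinct indices is at most $N^{-2}$. There are $O(K^3)$ other terms, each of size $O(1)$. Hence $\|\Theta\|=o(K)$ in probability.

We now work on events of probability tending to one on which all these estimates hold. Note that

$$\frac{|E_{jk}|^2}{K\beta}=\frac{1+(\Theta-I)_{jk}}{K^2}.\tag{12}$$

Since $C(y)\succeq0$, we have $|\operatorname{Tr}((\Theta-I)C(y))|\le(\|\Theta\|+1)\operatorname{Tr}C(y)$. Therefore

$$\sup_{y\in[1/A,\infty)^K}|J_E(y)-J(\mu_y)|\to0.\tag{13}$$

This holds uniformly in $y$, so $y$ may depend on the channels.

*Parts 1 and 2.* By Lemma 1 and (13), the design in part 2 has $F\le J(\mu^*)+o(1)$. By Lemma 2 and (13), all designs with $F$ bounded above satisfy

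$$J(\mu^*)\le J(\mu_x)\le\frac1K\sum_k\log x_k+\frac\eta{2\tau_K}+o(1)\le F+o(1).\tag{14}$$

These two bounds prove both parts.

*Part 3.* Now every expression in (14) tends to $J(\mu^*)$. Tightness, lower semicontinuity, and uniqueness give $\mu_x\to\mu^*$ weakly. Together with (2) and (10), this proves the limit of the rate distribution.

On $[1/A,\infty)$, all integrands of $J$ other than $\log x$ are bounded and continuous. So $\frac1K\sum_k\log x_k\to\sum_im_i\log\xi_i$. Comparing the last two expressions in (14) gives $\frac1K\sum_k\log(q_k+\beta\nu_k)\to0$. The limit of the mean rate follows from (2).

Finally, (6) gives $1-\nu/\xi_i=\sum_jm_j\xi_i(\tau+\xi_i+\xi_j)^{-2}$. Hence

$$\frac\eta{2\tau_K}\to J(\mu^*)-\sum_im_i\log\xi_i=\frac\tau2\sum_{i,j}\frac{m_im_j}{(\tau+\xi_i+\xi_j)^2}.$$

Multiplying by $2\tau_K$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Throughout, $\omega$ is small. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ are absolute unless stated otherwise. Order the atoms as $\xi_1<\dots<\xi_n$, let $\lambda=\min\Phi_{\mu^*}$, and put

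$$f(z)=\log z+\frac\nu z+\sum_j\frac{m_j}{z+\tau+\xi_j}-\lambda,\qquad D(x)=\sum_j\frac{m_j}{(x+\tau+\xi_j)^2},$$

with the principal logarithm. By Proposition 1, $f\ge0$ on $(0,\infty)$ and $f(\xi_j)=f'(\xi_j)=0$. Also $xf'(x)=1-\nu/x-xD(x)$.

Steps 1 and 2 bound $f$. Steps 3 and 4 divide out its double zeros and show that what remains is governed by a quadratic polynomial. Step 5 reads off the number of zeros.

**Step 1: The two ends of the support.** At an atom $\xi$ we have $\xi D(\xi)<1$, so $\mu^*((0,\xi])\le(2\xi+\tau)^2/\xi$. Call the atom *regular* if $\xi>\tau/2$. In that case $\mu^*((0,\xi])\le16\xi$.

The function $x^2f'(x)$ is strictly concave on $(0,\tau/2]$, since $x^2/(x+s)^2$ is strictly convex for $x<s/2$. Two atoms in this interval would give three zeros of $f'$ by Rolle's theorem. So at most one atom is not regular. Let $p$ be its mass, with $p=0$ if there is none, and set

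$$\ell=\nu+\tau+p.$$

Every regular atom satisfies $\xi\ge\ell/19$. Integration by parts shows that the regular atoms contribute at most $16/(x+\tau)$ to $D(x)$. Hence

$$xD(x)\le16+\ell/x,\qquad |xf'(x)|\le16+\ell/x.\tag{15}$$

We record four facts.

*(a) $\ell\lesssim\omega$.* This is clear if $p\le\tau$. If $p>\tau$, the inequality $f(\xi_1)\le f(p)$ gives $p/(2\tau)\le1+\log(p/\nu)$. Thus $p\lesssim\tau\log(e+\tau/\nu)$.

*(b) $f(1)=O(1)$ and $\xi_n\asymp1$.* We have

$$2\ge\Phi_{\mu^*}(1)\ge\lambda\ge\log\xi_n+\frac1{\tau+2\xi_n}.$$

If $\xi_n\le\tau$, this gives $1/3\le2\tau+\tau\log(1/\nu)\le3\omega+\tau\log(1/\tau)$, which is false for small $\omega$. Hence $2\ge\lambda\ge\log\xi_n+1/(3\xi_n)$. This implies $\lambda=O(1)$ and $\xi_n\asymp1$.

*(c) $f(\ell)\le21$.* By (a) and (b), there is a smallest atom $\xi_*\ge\ell$. The atoms below it have total mass at most $16\ell$. The others contribute at most $4D(\xi_*)<4/\xi_*$ to $D(x)$. So $f'(x)\ge-17\ell/x^2-4/\xi_*$. Integrate from $\ell$ to $\xi_*$ and use $f(\xi_*)=0$.

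*(d) $\ell\asymp\omega$.* We may assume $\tau>0$. Integrating $f'$ from $\nu$ to $\ell$ gives

$$0\le f(\nu)\le22-\log(\ell/\nu)+p/\tau+16\log(1+\ell/\tau).$$

Since $\ell\ge\tau$, this yields $\log(\tau/\nu)\lesssim\ell/\tau$, and so $\omega\lesssim\ell$.

For $s\ge0$ and $|\theta|<\pi$, we have $|re^{i\theta}+s|\ge(r+s)\cos(\theta/2)$. Therefore

$$|f(re^{i\theta})-f(r)|\le\pi+\frac{2\nu}r+\frac{2rD(r)}{\cos(\theta/2)}.$$

With (15), (b), and (c), this shows that for $r\asymp\ell$ and for $r\asymp1$,

$$|f(re^{i\theta})|\lesssim1/\cos(\theta/2).\tag{16}$$

**Step 2: An integral bound.** Let $g(\zeta)=f(\zeta-\tau/2)$ and $a=2\ell$. Integrate

$$g(\zeta)\,g(-\zeta)\Big(1-\frac{a^2}{\zeta^2}\Big)(1-\zeta^2)\frac{d\zeta}\zeta$$

around the quarter annulus $a\le|\zeta|\le1$, $0\le\arg\zeta\le\pi/2$, taking boundary values from the inside. The poles of $g(-\zeta)$ lie at $s_j=\xi_j+\tau/2$, where they are cancelled by zeros of $g(\zeta)$. So the integral is zero. Its imaginary part has three contributions.

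- On the imaginary axis the form is real, so it contributes nothing.
- On the two arcs, (16) gives $|g(\zeta)g(-\zeta)|\lesssim1/\sin(\arg\zeta)$. The two bracketed factors have a product of modulus at most $4\sin(\arg\zeta)$. So the arcs contribute $O(1)$.
- On the real segment, $\operatorname{Im}[g(\zeta)g(-\zeta)]=-\pi g(\zeta)\le0$. The product of the bracketed factors is nonnegative, and it is at least $9/16$ on $[2a,1/2]$.

Hence $\int_{2a}^{1/2}g(\zeta)\,d\zeta/\zeta=O(1)$. Using (16) near the two ends, we obtain

$$\int_\ell^1f(x)\,\frac{dx}x=O(1).\tag{17}$$

By (15), the nonnegative function $f$ is $17$-Lipschitz in $\log x$ on $[\ell,1]$. So (17) gives $f=O(1)$ there, and (16) holds for all $r\in[\ell,1]$.

**Step 3: An exact factorization.** From now on we work in the upper half-plane and take boundary values from above. Define

$$B(z)=\prod_j\frac{z-\xi_j}{z+\tau+\xi_j},\qquad \psi(z)=1+\frac{if(z)}{2\pi},\qquad \phi(x)=\arctan\frac{f(x)}{2\pi}\quad(x>0),$$

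$$H(z)=\exp\left[\frac1\pi\int_0^\infty\phi(x)\Big(\frac1{x-z}-\frac1{x+1}\Big)dx\right],\qquad Q(z)=\frac{z^{3/2}f(z)\psi(z)}{B(z)^2H(z)}.$$

Since $\operatorname{Im}f\le\pi$, we have $\operatorname{Re}\psi\ge1/2$. We claim that $Q$ is a polynomial of degree at most two that is nonnegative on $\mathbb R$.

The function $Q$ is holomorphic in the upper half-plane. It extends continuously to $\mathbb R\setminus\{0\}$, because $\phi$ is smooth, the zeros of $B^2$ cancel against those of $f$, and the poles of $f\psi$ cancel against those of $B^2$. Its boundary values are as follows.

- On the positive axis, the Plemelj formula gives $\arg H=\phi=\arg\psi$. So $Q\ge0$.
- On the negative axis, $\operatorname{Im}f=\pi$, so $\psi=i\bar f/(2\pi)$. Also $H>0$ and $z^{3/2}=-i|z|^{3/2}$. So again $Q\ge0$.

By Schwarz reflection, $Q$ is holomorphic on $\mathbb C\setminus\{0\}$.

To bound its growth, let $z=re^{i\theta}$ with $0<\theta\le\pi$, and let $k(x)=\log\frac{x+1}{|x-z|}$. Then $\log|1/H(z)|=\frac1\pi\int_0^\infty\phi\,k'\,dx$. The function $e^{-k}$ is convex in the variable $x/(x+1)$, so the total increase of $k$ is $\sup k-k(0)$. Using $0\le\phi\le\pi/2$ and $|x-z|\ge(x+r)\sin(\theta/2)$, we get

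$$|1/H(z)|\le\left(\frac{\max\{1,r\}}{\sin(\theta/2)}\right)^{1/2}.$$

The mean of $|Q|$ on the circle $|z|=r$ is therefore $O(r^{-1/2})$ as $r\to0$ and $O(r^2\log^2r)$ as $r\to\infty$. The constants in these two estimates may depend on $\nu$ and $\tau$. Cauchy's formula for the Laurent coefficients proves the claim:

$$Q(z)=c_2z^2+c_1z+c_0,\qquad c_0,c_2\ge0,\qquad c_1^2\le4c_0c_2 .$$

**Step 4: The size of the coefficients.** If $\operatorname{Re}z\le0$ and $\ell\lesssim|z|\lesssim1$, the kernel in $H$ is $O\big(1/((x+\ell)(x+1))\big)$. By (17), $|H(z)|\asymp1$ for such $z$. On the line $\operatorname{Re}z=-\tau/2$ we also have $|B|=1$. Thus $|Q|\asymp|z|^{3/2}|f\psi|$ on the part of this line where $\ell\lesssim|z|\lesssim1$.

Let $r\in\{\ell,1\}$. By (16), $|Q|\lesssim r^{3/2}$ at the points of the line with heights $r$, $2r$, and $3r$. Lagrange interpolation gives $c_0+c_2r^2\lesssim r^{3/2}$.

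For the reverse bound, we find a point $z$ of the line with $|z|\asymp r$ and $|\operatorname{Im}f(z)|\ge1/2$.

- If $r=1$, take height $2$. There $\operatorname{Im}f\ge\pi/2-(1+\nu)/2$.
- If $r=\ell$ and $p+\nu<8\tau$, take height $0$. There $\operatorname{Im}f=\pi$.
- If $r=\ell$ and $p+\nu\ge8\tau$, take height $y=(p+\nu)/8\ge\tau$. There $\operatorname{Im}f\le\pi-(p+\nu)y/(y^2+\tau^2)\le\pi-4$.

At this point, $r^{3/2}\lesssim|Q(z)|\le2(c_0+c_2|z|^2)$. We conclude that $c_0+c_2\asymp1$ and $c_0+c_2\ell^2\asymp\ell^{3/2}$. Since $\ell$ is small, $c_2\asymp1$ and $c_0\asymp\ell^{3/2}$. That is,

$$Q(z)=c_2(z-z_0)(z-\bar z_0),\qquad c_2\asymp1,\qquad |z_0|\asymp\ell^{3/4}.$$

**Step 5: Counting.** For $t>0$ and $z=-t-\tau/2$, put

$$S(t)=\log|B(z)|^2=\sum_j2\log\left|\frac{t+s_j}{t-s_j}\right|.$$

On the negative axis, $|f\psi|=2\pi|\psi|^2$. So for $\ell\le t\le2$, the factorization gives

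$$S(t)=\tfrac32\log t-2\log|z-z_0|+2\log|2\psi(z)|+O(1).$$

Fix $r\in[\ell,1]$. The function $\log|2\psi|$ is nonnegative and harmonic, so it dominates the Poisson integral of its boundary values. Its value at $ir$ is $O(1)$ by Step 2. Hence $\int_r^{2r}\log|2\psi(z)|\,dt/t=O(1)$. Since the logarithm is locally integrable, we also have

$$\int_r^{2r}\left|\log\frac{|z-z_0|}{\max\{t,\ell^{3/4}\}}\right|\frac{dt}t=O(1).$$

Combining these estimates gives

$$\int_r^{2r}\left|S(t)-\min\Big\{\frac12\log\frac1t,\ \frac32\log\frac t\ell\Big\}\right|\frac{dt}t=O(1).\tag{18}$$

Let $L=\log(1/\ell)$. In the variable $\log t$, the minimum in (18) is a triangle with base $L$ and height $3L/8$. Summing (18) over $O(L)$ dyadic intervals yields

$$\int_\ell^1S(t)\,\frac{dt}t=\frac3{16}L^2+O(L).\tag{19}$$

On the other hand, $\int_0^\infty2\log\big|\frac{t+s}{t-s}\big|\,\frac{dt}t=\pi^2$ for every $s>0$. So atom $j$ contributes $\pi^2-O(\min\{1,\,s_j+\ell/s_j\})$ to the left side of (19).

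It remains to sum these errors. A regular atom has $\ell/19\le s_j\le3$, and $\log\big|\frac{t+s}{t-s}\big|\ge2\min\{t/s,s/t\}$. Therefore (18) with $r=\ell$ and with $r=1$ gives

$$\sum_{j\text{ regular}}\Big(\frac\ell{s_j}+s_j\Big)\lesssim\int_\ell^{2\ell}S\,\frac{dt}t+\int_1^2S\,\frac{dt}t=O(1).$$

There is at most one other atom. So the left side of (19) is $\pi^2n+O(1)$. By (d), $L=\log(1/\omega)+O(1)$, and the theorem follows. ∎

## Appendix F: Proof of Proposition 2

The weight $\rho$ plays no role, so we set $\tau_K=1$ and use the events of Appendix D. By (12), for all sets $\mathcal S,\mathcal S'$ of users,

$$\frac1{K\beta}\sum_{j\in\mathcal S,\,k\in\mathcal S'}|E_{jk}|^2=\frac{|\mathcal S||\mathcal S'|}{K^2}+o(1).\tag{20}$$

*Common rate.* Consider any design with $\eta\le\eta_0$, and let $d=\frac1K\sum_k(x_k-\nu_k)=\|Z\|_F^2/(K\beta)$. By (10) and (20), both $\|E\|_F^2$ and $\sum_{j,k}|E_{jk}|^2q_k$ equal $K\beta(1+o(1))$. Take $\Lambda=E$ in (11), apply the Cauchy-Schwarz inequality to the first term, and divide by $K\beta$. This gives

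$$1\le2\sqrt d+\sqrt{\eta_0}+o(1)(1+d).$$

Hence $d\ge(1-\sqrt{\eta_0})^2/4-o(1)$. The first claim follows because, by (2) and (10),

$$\min_ke^{r_k}\le\frac{\sum_k(q_k+\beta\nu_k)}{\beta\sum_kx_k}=\frac{1+o(1)}{\beta(\nu+d)}.$$

*Mean rate.* Fix $0<\alpha<\sqrt{\eta_0}$ and a small $\epsilon>0$. Use the design (3) with $y_k=\epsilon$ for $\lfloor\alpha K\rfloor$ users and $y_k=1/\epsilon$ for the rest. Lemma 1 applies after enlarging $A$.

By (4) and (20), $\eta\le\alpha^2+\epsilon^2+o(1)$, which is below $\eta_0$ for small $\epsilon$. The mean of $x_k$ is at most $\nu+\epsilon^2+o(1)$ in the first group and at most $\nu+1+o(1)$ in the second. By (2) and Jensen's inequality,

$$\frac1K\sum_kr_k\ge\log\frac NK-\alpha\log(\nu+\epsilon^2)-\log(1+\nu)-o(1).$$

Letting $\epsilon\to0$ and then $\alpha\to\sqrt{\eta_0}$ proves the second claim. ∎
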